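\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pois}{\mathrm{Poisson}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lr}{\preceq}

\title{One-Year Prediction for Macro-Level Claims Reserving:\\
A Finite-Sample Solvency Guarantee for the Chain-Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}

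\begin{document}
\maketitle

\begin{abstract}
Solvency regulation asks for an amount of capital that next year's loss
exceeds with probability at most $0.5\%$. For reserve risk that amount is
estimated from a run-off triangle, and the usual methods attain the stated
probability only approximately. We prove that a simple re-reserving
simulation guarantees it. Each cell of the next diagonal is drawn from its
diffuse posterior predictive, with one claim added to each of two counts
and to the outcome, and the Chain-Ladder is run again. The resulting
quantile is exceeded with probability at most the nominal one, at every
level, triangle size and volume. The only assumption is that delays are
exchangeable, so accident-year levels and frailties are arbitrary and the
development pattern is unknown. The theorem covers the claims development
result, next year's payments and discounted one-year losses. It applies to
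claim counts, and to paid amounts whose payment sizes have an unknown law
on a known finite set. Breaches in successive years are dominated by
independent trials. In large portfolios the capital agrees to first order
with the Merz--W\"uthrich normal approximation, and no rule with the same
guarantee is asymptotically more accurate.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The one-year predictive and the probability of a breach}

An insurer books a reserve on the triangle $\D$ available today. A year
later it has paid one more diagonal and has re-estimated what remains.
Write $L$ for the resulting loss, which is the negative of the claims
development result. A capital rule $Q(\D)$ does what Solvency~II asks of
it if
\begin{equation}\label{eq:criterion}
\Pr\{L > Q(\D)\} \le \alpha, \qquad \alpha = 0.005,
\end{equation}
whatever the unknown parameters are. The probability includes the
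randomness of $\D$, and therefore the error made in estimating them.

\citet{VOV2026} study predictive distributions for the reserve at
ultimate. They measure a substantial loss of coverage when parameters are
substituted and not integrated over. They also find by simulation that,
for claim counts, a bootstrap approximating the diffuse predictive keeps
its coverage under accident-year frailty. They close by leaving the
one-year problem open.

Within their count hierarchy the diffuse predictive of the next diagonal
is easy to write down (Proposition~\ref{prop:diffuse}). The real question
is whether its quantiles satisfy \eqref{eq:criterion}. They do not, and
the breach probability can be arbitrarily close to one
(Remark~\ref{rem:failure}). This paper shows that a bounded correction
repairs them for all parameter values at once.

\subsection{Why next year's margins}

Each cell of the next diagonal is the missing entry of a $2\times2$ table
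whose other three entries are known today. Next year's Chain-Ladder
estimate depends only on the margins of these tables. Given the margins,
the tables are independent and hypergeometric, and every level, frailty
and development proportion has dropped out. Predicting next year's
estimate thus becomes the problem of bounding a function of several
unknown population sizes.

For one table, Fisher's exact test gives such a bound. The difficulty is
to combine the tables without losing either exactness or the
diversification between development years. Adding one-table bounds loses
the diversification, and convolving valid one-table laws is not valid in
general.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}: Algorithm~\ref{alg:capital}
satisfies \eqref{eq:criterion} in finite samples, even conditionally on
next year's margins and with finitely many simulation draws. To our
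knowledge this is the first finite-sample guarantee for a re-reserving
quantile of the Chain-Ladder claims development result with unknown levels
and unknown pattern.

The proof has two ingredients. The first is analytic. Fisher's tail
probability is a rational function of the missing cell, and we show that
all the zeros of its derivative are real and can be located. This yields
a continuous predictive with three monotonicity properties on the
logarithmic scale (Theorem~\ref{thm:regular}). The second is a proof that
predictives with these properties can be convolved without loss of
validity (Theorem~\ref{thm:combine}).

Two further results describe what the guarantee provides and what it
costs. The number of breaches in $h$ years is stochastically at most
$\mathrm{Binomial}(h,\alpha)$ (Corollary~\ref{cor:years}). As volume
grows, the breach probability tends to exactly $\alpha$ and the capital is
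asymptotically optimal (Theorem~\ref{thm:asymptotic}).

\subsection{Related literature}

\citet{MW2008} derived the mean squared error of prediction of the claims
development result, and \citet{Rohr2016} obtained compact forms of it by
error propagation. Re-reserving simulation is described by \citet{OL2009}
and \citet{EVW2019}. These methods give moments or approximate laws.
Criterion \eqref{eq:criterion} was studied by \citet{GT2011}, who attain
it for a single loss from a transformed location--scale family. The
closest work is that of \citet{FW2018}, who apply the criterion to reserve
risk. They show in a normal model that the bootstrap misses it, and they
propose a method that meets it approximately in experiments.

Exact bounds can always be defined by maximising a tail probability over
nuisance parameters, as in \citet{BB1994}. The result here is that the
re-reserving simulation is itself valid, with no such maximisation.

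On the statistical side, \citet{Altham1969} identified Fisher's $p$-value
with a posterior probability. Conditioning a truncated sample on its risk
sets is the device of \citet{EP1992}. Combining one-sample confidence
distributions by independent draws is the melding of \citet{FPB2015},
which is not valid without conditions; see \citet{FMG2026}. The idea in
Section~\ref{sec:combine} of dominating a product law by laws on monotone
chains, one factor at a time, comes from the proof of Gaffke's conjecture
by \citet{VT2026}. Their theorem, also discussed by \citet{Ming2026},
concerns means of independent nonnegative variables and is not used here.

\subsection{Paper structure}

Section~\ref{sec:notation} fixes the model and the losses covered.
Section~\ref{sec:diagonal} treats the next diagonal table by table, and
Section~\ref{sec:combine} combines the tables.
Section~\ref{sec:bootstrap} gives the algorithm and its coverage.
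Section~\ref{sec:illustration} evaluates its cost on one design, and
Section~\ref{sec:discussion} discusses the limitations. Two auxiliary
lemmas are in the appendix.

\section{Notation and data structure}\label{sec:notation}

Accident years are $i=1,\dots,I$ and delays are $j=0,\dots,m$, with
$1\le m<I$. The count $N_{ij}$ is observed today if $i+j\le I$. Put
\[
B_k=\sum_{i\le I-k}\ \sum_{j\le k}N_{ij}\quad(0\le k\le m),\qquad
A_k=\sum_{i\le I-k}\ \sum_{j<k}N_{ij}\quad(1\le k\le m).
\]
The column total is $M_k=B_k-A_k$. The latest cumulative count of year
$I-k+1$ is $d_k=B_{k-1}-A_k$, and the next cell of that year is
$x_k=N_{I-k+1,k}$. These form the table
\begin{equation}\label{eq:table}
\begin{array}{l|cc|c}
 & \text{delay}<k & \text{delay}=k & \text{total}\\ \hline
\text{years}\le I-k & A_k & M_k & B_k\\
\text{year } I-k+1 & d_k & x_k & V_k-B_k\\ \hline
\text{total} & B_{k-1} & V_k-B_{k-1} & V_k
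\end{array}
\end{equation}
The Chain-Ladder factors are $\hat f_k=B_k/A_k$ today and
$\hat f'_k=V_k/B_{k-1}$ next year. In a completed Chain-Ladder square, the
total of cumulative column $k$ is the $k$th factor times the total of
column $k-1$. The two estimates of the total ultimate of years $1,\dots,I$
are therefore
\begin{equation}\label{eq:ultimates}
\hat U=B_0\prod_{k=1}^m\frac{B_k}{A_k},\qquad
\hat U'=B_0\prod_{k=1}^m\frac{V_k}{B_{k-1}}.
\end{equation}

Claims may be divided into finitely many classes $s$, such as lines of
business or payment sizes. Each class has its own triangle, so there is
one table for each $\tau=(k,s)$. If each claim of class $s$ is a payment
of known size $z_s>0$, the paid Chain-Ladder is \eqref{eq:ultimates} with
$A_k$, $B_k$ and $V_k$ replaced by $\sum_s z_sA_{k,s}$,
$\sum_s z_sB_{k,s}$ and $\sum_s z_sV_{k,s}$.

\begin{assumption}[Exchangeable delays]\label{ass:exch}
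Given the class and accident year of every claim, the joint law of the
delays is invariant under permutations of the claims within each class.
\end{assumption}

Nothing is assumed about the ultimate counts. The assumption holds for
multinomial allocation with any law of the row totals, and so for the
count hierarchy of \citet{VOV2026} at every frailty dispersion. It holds
when the counts are independent $\Pois(\lambda_{is}\pi_{js})$ given
arbitrary, possibly random and dependent, $\lambda$ and $\pi$. This
includes compound Poisson paid triangles with an unknown severity law on
$\{z_s\}$. With one class it includes the over-dispersed Poisson model
$\phi\cdot\Pois$ with known $\phi$.

For each table define
\begin{equation}\label{eq:bcy}
b=\min(B_{k-1},B_k),\quad c=\max(B_{k-1},B_k),\quad
\sigma=\min(M_k,d_k),\quad y=V_k-c.
\end{equation}
Then $\sigma=b-A_k$ and $y=\sigma+x_k$. We write $x$, $\sigma$ and $y$
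also for the vectors over all tables.

\begin{definition}[One-year loss]\label{def:loss}
A one-year loss has the form $L(x)=\Phi(\sigma+x)-\ell(\D)$. Here $\ell$
is any function of today's triangles, and $\Phi$ is a polynomial with
nonnegative coefficients that depend on the data only through the totals
$B_{k,s}$.
\end{definition}

Each of $V_k$, $V_k-B_k$ and $V_k-B_{k-1}$ equals $y$ plus a nonnegative
function of the $B$'s. The definition therefore includes the following
losses, for counts or for paid amounts, and their sums over lines of
business.
\begin{enumerate}[label=(\roman*)]
\item Next year's payments, or any sum of the $x_\tau$ with fixed
nonnegative weights.
\item The Chain-Ladder loss $\hat U'-\hat U$, or the same loss for one
accident year.
\item Next year's payments plus next year's Chain-Ladder reserve,
discounted on a given curve, less today's reserve.
\end{enumerate}
For (iii), next year's projection for year $I-k+1$ at delay $l>k$ is
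$(V_k-B_k)\hat f'_{k+1}\cdots\hat f'_{l-1}(\hat f'_l-1)$, which is a
product of factors of the required kind.

Throughout, $\Gamma_r$ denotes a Gamma variable with shape $r$ and unit
rate, with $\Gamma_0=0$. Different occurrences are independent. We write
$(y)_l=y(y-1)\cdots(y-l+1)$.

\section{Multinomial framework for the next diagonal}\label{sec:diagonal}

\subsection{The diffuse one-year predictive}

We begin with the law that the algorithm will correct. Take one class,
with $N_{ij}\sim\Pois(\lambda_i\pi_j)$, $F_k=\pi_0+\dots+\pi_k$ and
$q_k=F_{k-1}/F_k$.

\begin{proposition}[Diffuse predictive]\label{prop:diffuse}
Use the prior
$\prod_i\lambda_i^{-1}d\lambda_i\prod_k\{q_k(1-q_k)\}^{-1}dq_k$, and
suppose that the observed row totals and all $A_k$ and $M_k$ are positive.
Given $\D$, the cells $x_1,\dots,x_m$ are independent, and
\[
x_k\sim\Pois\bigl(\Gamma_{M_k}\Gamma_{d_k}/\Gamma_{A_k}\bigr).
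\]
\end{proposition}

\begin{proof}
Let $n_i$ be the observed total of row $i$ and $\theta_i$ its mean. The
likelihood is proportional to
$\prod_i\theta_i^{n_i}e^{-\theta_i}\prod_kq_k^{A_k}(1-q_k)^{M_k}$, and
$d\lambda_i/\lambda_i=d\theta_i/\theta_i$ at fixed $q$. Hence the
$\theta_i\sim\Gamma_{n_i}$ and the $q_k\sim\mathrm{Beta}(A_k,M_k)$ are
independent a posteriori. The mean of $x_k$ is
$\theta_{I-k+1}(1-q_k)/q_k$.
\end{proof}

\begin{remark}[The diffuse predictive has no guarantee]\label{rem:failure}
Take $I=2$, $m=1$, $\lambda_1=\nu$, $\lambda_2=\nu^3$ and
$\pi_1=\nu^{-2}$. As $\nu\to\infty$, with probability tending to one,
$M_1=0$ and $x_1>0$. The diffuse predictive, read with $\Gamma_0=0$, then
puts all its mass on $L=0$. So does any Poisson simulation from the fitted
means. The realised loss $\hat U'-\hat U$ is positive, so the breach
probability tends to one.
\end{remark}

\subsection{Conditioning on next year's margins}

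Call a claim \emph{known at $t$} if its accident year plus its delay is at
most $t$. Let $\G_t$ be generated by
\begin{itemize}
\item the class and accident year of every claim;
\item the set of claims known at $t$, and the number of them with each
class and delay;
\item the delays of all other claims.
\end{itemize}
Then $\G_{t+1}\subset\G_t$. The next lemma removes all unknown parameters.

\begin{lemma}[Independent tables]\label{lem:tables}
Under Assumption~\ref{ass:exch}, the margins of all tables
\eqref{eq:table} are $\G_{I+1}$-measurable. Given $\G_{I+1}$, the
$\sigma_\tau$ are independent, with
\begin{equation}\label{eq:hyper}
\Pr(\sigma=l\mid\G_{I+1})=\binom bl\frac{(y)_l\,(c)_{b-l}}{(y+c)_b},
\qquad 0\le l\le b.
\end{equation}
\end{lemma}

\begin{proof}
Given $\G_{I+1}$, all assignments of the given delays to the known claims
that keep those claims known are equally likely, independently across
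classes. Generate such an assignment by distributing the delays
$k=m,m-1,\dots,1$ in turn.

At step $k$, the eligible claims are the known claims of years
$\le I-k+1$ that have not received a larger delay. Their number $V_k$ does
not depend on earlier choices. Choosing a uniform subset of the required
size at each step therefore produces the uniform assignment. No known
claim of year $I-k+1$ was eligible earlier, so the number $V_k-B_k$ of
eligible claims of that year is fixed too. So is the number $V_k-B_{k-1}$
of claims chosen.

Whatever the earlier choices were, $A_k$ is thus the size of the
intersection of a given $B_k$-subset with a uniform $B_{k-1}$-subset of
$V_k$ objects. This law is symmetric in the two subset sizes, and it is
\eqref{eq:hyper}.
\end{proof}

\subsection{A continuous predictive for one table}

For nonnegative functions on $\mathbb R$, write $f\lr g$ if
$f(u)g(v)\ge f(v)g(u)$ whenever $u\le v$. This is the likelihood ratio
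order. The properties needed in Section~\ref{sec:combine} are as follows.

\begin{definition}[Regular family]\label{def:regular}
Let $X_0,\dots,X_{n-1}$ be real random variables with densities $h_a$ and
survival functions $H_a$. Let $X_n=+\infty$ and $H_n\equiv1$, and call the
index $n$ \emph{terminal}. Put $\Delta_a=H_{a+1}-H_a$. The family is
\emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item each $h_a$ is log-concave;
\item $h_a\lr h_{a+1}$ for $a<n-1$;
\item $\Delta_a\ge0$ and $h_a\lr\Delta_a$ for $a<n$.
\end{enumerate}
\end{definition}

Fix integers $1\le b\le c$. For $0\le a\le b$ and real $y$, put
\begin{equation}\label{eq:S}
P_a(y)=\sum_{l=0}^a\binom bl(y)_l(c)_{b-l},\qquad
W(y)=(y+c)_b,\qquad S_a(y)=\frac{P_a(y)}{W(y)}.
\end{equation}
At integers $y\ge0$, $S_a(y)$ is the distribution function of
\eqref{eq:hyper} at $a$. Vandermonde's identity gives $P_b=W$. Hence
$S_b\equiv1$, and $S_a(y)=1$ for $y=0,\dots,a$.

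\begin{theorem}[Regularity of the hypergeometric family]\label{thm:regular}
For $0\le a<b$ there is a continuous random variable $Y_a>a$ with
$\Pr(Y_a>y)=S_a(y)$ for all real $y\ge a$. With $Y_b=\infty$, the family
$(\log Y_a)_{0\le a\le b}$ is regular.
\end{theorem}

\begin{proof}
\emph{Zeros of the derivative.} Write $W(y)=\prod_{l=1}^b(y+p_l)$ with
$p_l=c-b+l\ge1$. Then $-S_a'=(P_aW'-P_a'W)/W^2$. Since $P_a$ has degree
$a<b$ and a positive leading coefficient, the numerator has degree $a+b-1$
and a positive leading coefficient.

By Rolle's theorem the numerator has a zero $\theta_l\in(l-1,l)$ for each
$l=1,\dots,a$. At $-p_l$ it equals $P_a(-p_l)W'(-p_l)$. The second factor
alternates in sign with $l$, and the first has the constant sign $(-1)^a$
by Lemma~\ref{lem:sign}. There is thus a zero $-\eta_l$ with
$p_l<\eta_l<p_{l+1}$ for each $l=1,\dots,b-1$. This accounts for all the
zeros.

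Consequently $S_a$ decreases from $1$ to $0$ on $[a,\infty)$, so $Y_a$
exists. The density of $\log Y_a$ at $u=\log y$ is
\begin{equation}\label{eq:density}
h_a(u)=C_a\,y\,
\frac{\prod_{l=1}^a(y-\theta_l)\prod_{l=1}^{b-1}(y+\eta_l)}
     {\prod_{l=1}^b(y+p_l)^2},\qquad y>a,
\end{equation}
with $C_a>0$.

\emph{(R1).} We have
\[
\frac{d}{du}\log h_a
=1+\sum_{l\le a}\frac{y}{y-\theta_l}
+\sum_{l<b}\frac{y}{y+\eta_l}-2\sum_{l\le b}\frac{y}{y+p_l}.
\]
The first sum decreases in $y$, because $\theta_l>0$. The last two sums
together also decrease, because $p_l<\eta_l<2p_l$ gives
$\eta_l/(y+\eta_l)^2\le2p_l/(y+p_l)^2$.

\emph{(R2).} Let primes denote the zeros belonging to $a+1<b$. The ratio
$h_{a+1}/h_a$ vanishes for $a<y<a+1$. For $y>a+1$ it is proportional to
\[
\prod_{l=1}^a\frac{y-\theta'_{l+1}}{y-\theta_l}
\;\cdot\;(y-\theta'_1)\prod_{l<b}\frac{y+\eta'_l}{y+\eta_l}.
\]
Each factor of the first product increases, since
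$\theta'_{l+1}>l>\theta_l$. The logarithmic derivative of the rest is at
least
\[
\frac1y-\sum_{l<b}\Bigl(\frac1{y+p_l}-\frac1{y+p_{l+1}}\Bigr)
\ge\frac1y-\frac1{y+p_1}>0.
\]

\emph{(R3).} For $y\le a$, both $\Delta_a$ and $h_a$ vanish. For
$a<y\le a+1$, $\Delta_a=1-H_a$, and $\Delta_a/h_a$ is nondecreasing by
(R1) and Lemma~\ref{lem:lr}(iv). For $y\ge a+1$,
$\Delta_a=S_{a+1}-S_a$ is a positive multiple of $(y)_{a+1}/W(y)$. By
\eqref{eq:density}, $\Delta_a/h_a$ is then proportional to
\[
(y+p_b)\prod_{l=1}^a\frac{y-l}{y-\theta_l}
\prod_{l<b}\frac{y+p_l}{y+\eta_l},
\]
and every factor increases. The ratio is continuous at $y=a+1$, so it is
nondecreasing on $y>a$.
\end{proof}

The integer part of $Y_a$ is easy to simulate. We use the identity of
\citet{Altham1969}: for a table with entries $A,M,d,x$ placed as in
\eqref{eq:table}, with $A,x\ge1$, the hypergeometric probability given the
margins that the upper left entry is at least $A$ equals
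$\Pr(\Gamma_A\Gamma_x\le\Gamma_{M+1}\Gamma_{d+1})$. That hypergeometric
probability is $S_\sigma(\sigma+x)$. Since
$\Pr(\Gamma_x\le\rho)=\Pr\{\Pois(\rho)\ge x\}$, it follows that
\begin{equation}\label{eq:floor}
\lfloor Y_\sigma\rfloor-\sigma\sim
\Pois\bigl(\Gamma_{M+1}\Gamma_{d+1}/\Gamma_A\bigr).
\end{equation}
This is the law of Proposition~\ref{prop:diffuse} with $M$ and $d$ each
raised by one.

\section{Combining the development years}\label{sec:combine}

The next theorem concerns arbitrary regular families. In this section $i$
and $j$ index members of families, not accident years and delays.

\begin{theorem}[Convolution preserves validity]\label{thm:combine}
For $\tau=1,\dots,n$, let $(X_{\tau,a})_a$ be a regular family and let
$t_\tau\in\mathbb R$. Let $\sigma_1,\dots,\sigma_n$ be independent indices
with $\Pr(\sigma_\tau\le a)=\Pr(X_{\tau,a}>t_\tau)$. With independent
summands, define
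\[
K(a_1,\dots,a_n)=\Pr\Bigl(\sum_\tau X_{\tau,a_\tau}>\sum_\tau t_\tau\Bigr).
\]
Then $\Pr\{K(\sigma)\le\alpha\}\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Call a set of index vectors a \emph{lower set} if none of its members has
a terminal coordinate and it is closed under decreasing coordinates. The
function $K$ is nondecreasing, and it equals one when a coordinate is
terminal. So $\{K\le\alpha\}$ is a lower set, and it suffices to prove
that
\begin{equation}\label{eq:lower}
\Pr(\sigma\in\mathcal A)\le\max_{\mathcal A}K
\end{equation}
for every nonempty lower set $\mathcal A$.

Adding an independent $N(0,\varepsilon^2)$ variable to each $X_{\tau,a}$
preserves regularity, by Lemma~\ref{lem:lr}. Both sides of
\eqref{eq:lower} converge to their original values as $\varepsilon\to0$.
We may therefore assume that all densities are positive and continuous.

We use induction on $n$. For $n=1$, \eqref{eq:lower} is an equality. For
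$n\ge2$ we replace the first two families by a random single family.

\emph{Step 1: a random path.} Write $X_i,H_i,h_i,\Delta_i$ for the first
family and $X'_j,G_j,g_j,\Delta'_j$ for the second. Put $t=t_1+t_2$ and
$\kappa(i,j)=\Pr(X_i+X'_j>t)$. For nonterminal $i$ and $j$, let
\[
\psi(i,j)=\frac{\int_{-\infty}^{t_1}h_i(u)g_j(t-u)\,du}
               {\int_{-\infty}^{\infty}h_i(u)g_j(t-u)\,du}.
\]
By (R2) and Lemma~\ref{lem:lr}(iii), $\psi$ is nonincreasing in $i$ and
nondecreasing in $j$.

For $\omega\in(0,1)$, define a path $\gamma^\omega$ starting at $(0,0)$.
From $(i,j)$ it moves to $(i+1,j)$ if $\psi(i,j)>\omega$, and to $(i,j+1)$
otherwise. It stops when a coordinate becomes terminal.

The variables $X_i+X'_j$ along this path form a regular family. Indeed,
each step advances one family while the other contributes a fixed
log-concave density, so (R1)--(R3) follow from Lemma~\ref{lem:lr}(i)
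and~(ii).

\emph{Step 2: domination.} Let $\mathcal C$ be a nonempty lower set in two
dimensions, and let $e(\omega)$ be the last point of $\gamma^\omega$ in
$\mathcal C$. We claim that
\begin{equation}\label{eq:domination}
\Pr\{(\sigma_1,\sigma_2)\in\mathcal C\}
\le\int_0^1\kappa(e(\omega))\,d\omega.
\end{equation}

Write $\mathcal C=\{(i,j):0\le i\le i^*,\ 0\le j\le v(i)\}$ with $v$
nonincreasing, and put $v(i^*+1)=-1$. Adopt the conventions
$H_{-1}=G_{-1}=0$, $\psi(-1,j)=1$, $\psi(i,-1)=0$, and $\kappa=0$ when an
index is $-1$. Consider the staircase that starts at $(-1,v(0))$ and, for
$i=0,\dots,i^*$, takes one step right to $(i,v(i))$ and then unit steps
down to $(i,v(i+1))$.

The left side of \eqref{eq:domination} is $\Pi(t_1)$, where
\[
\Pi(u)=\sum_{i=0}^{i^*}\Delta_{i-1}(u)\,G_{v(i)}(t-u),\qquad
\Pi(-\infty)=0.
\]
Differentiating and summing by parts gives
\begin{equation}\label{eq:derivative}
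\Pi'(u)=
\sum_{\text{right into }(i,j)}\Delta_{i-1}(u)\,g_j(t-u)
-\sum_{\text{down from }(i,j)}h_i(u)\,\Delta'_{j-1}(t-u).
\end{equation}

A term of the first sum has total integral $\kappa(i,j)-\kappa(i-1,j)$. By
(R3) and Lemma~\ref{lem:lr}(iii), the fraction of that integral on
$(-\infty,t_1]$ is at most $\psi(i-1,j)$. A term of the second sum has
total integral $\kappa(i,j)-\kappa(i,j-1)$. Since its argument is
reflected, the corresponding fraction is at least $\psi(i,j-1)$. Both
bounds are trivial when the index is $-1$.

Let $\kappa_0=0,\kappa_1,\kappa_2,\dots$ be the values of $\kappa$ along
the staircase. Let $\psi_l$ be the value of $\psi$ at the coordinatewise
smaller endpoint of its $l$th step. Integrating \eqref{eq:derivative} up
to $t_1$ gives
\[
\Pi(t_1)\le\sum_l\psi_l(\kappa_l-\kappa_{l-1})
=\int_0^1\sum_{l:\,\psi_l>\omega}(\kappa_l-\kappa_{l-1})\,d\omega.
\]
The $\psi_l$ decrease weakly from $1$ to $0$. The inner sum therefore
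telescopes to the value of $\kappa$ at the unique point of the staircase
whose incoming step has $\psi_l>\omega$ and whose outgoing step has
$\psi_l\le\omega$.

It remains to show that this point is $e(\omega)=(i,j)$. This point lies
on the staircase, because $(i+1,j+1)\notin\mathcal C$. There are two
possibilities for each of its steps.
\begin{itemize}
\item The incoming step is down. Then $(i,j+1)\in\mathcal C$, so the path
leaves through $(i+1,j)$, and $\psi(i,j)>\omega$.
\item The incoming step is right. Either $i=0$, or the path moved from
$(i-1,j')$ to $(i,j')$ for some $j'\le j$. In both cases
$\psi(i-1,j)>\omega$.
\item The outgoing step is right. Then $(i+1,j)\in\mathcal C$, so the path
leaves through $(i,j+1)$, and $\psi(i,j)\le\omega$.
\item The outgoing step is down. Either $j=0$, or the path moved from
$(i',j-1)$ to $(i',j)$ for some $i'\le i$. In both cases
$\psi(i,j-1)\le\omega$.
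\end{itemize}
This proves \eqref{eq:domination}.

\emph{Step 3: induction.} For fixed $\omega$, let $\zeta$ be an index on
the path with $\Pr(\zeta\le l)=\kappa(\gamma^\omega_l)$, independent of
$\sigma_3,\dots,\sigma_n$. Then
$\kappa(e(\omega))=\Pr(\gamma^\omega_\zeta\in\mathcal C)$. Apply
\eqref{eq:domination} to each nonempty section of $\mathcal A$ at fixed
$\sigma_3,\dots,\sigma_n$. The path does not depend on the section, so
\[
\Pr(\sigma\in\mathcal A)\le\int_0^1
\Pr\{(\gamma^\omega_\zeta,\sigma_3,\dots,\sigma_n)\in\mathcal A\}\,d\omega.
\]
The integrand is the probability of a lower set for $n-1$ regular
families, with thresholds $t_1+t_2,t_3,\dots,t_n$. Their tail function is
$K$ restricted to the path. By induction the integrand is at most
$\max_{\mathcal A}K$.
\end{proof}

\section{Parametric bootstrap}\label{sec:bootstrap}

\subsection{Algorithm}

Algorithm~\ref{alg:capital} simulates the next diagonal from
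\eqref{eq:floor}, adds one claim to each cell, and re-reserves.

\begin{algorithm}[ht]
\caption{One-year capital}\label{alg:capital}
\begin{algorithmic}[1]
\Require Triangles $\D$, loss $L$, level $\alpha$, number of draws
$n_*\ge1/\alpha-1$
\State If some $A_\tau=0$, \Return $Q=\infty$
\For{each of the $n_*$ replications}
\State Independently for each table $\tau$, draw
\[
x^*_\tau\sim1+\Pois\bigl(\Gamma_{M_\tau+1}\Gamma_{d_\tau+1}/\Gamma_{A_\tau}\bigr)
\]
\State Append the diagonal $x^*$ and compute $L(x^*)$
\EndFor
\State \Return the $r$th largest value $Q$ of $L(x^*)$, where
$r=\lfloor\alpha(n_*+1)\rfloor$
\end{algorithmic}
\end{algorithm}

\subsection{Finite-sample coverage}

We can now prove the main result.

\begin{theorem}[Solvency guarantee]\label{thm:main}
Let Assumption~\ref{ass:exch} hold, let $L$ be a one-year loss, and let
$\alpha\in(0,1)$. The output of Algorithm~\ref{alg:capital} satisfies
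\[
\Pr\{L(x)>Q\mid\G_{I+1}\}\le\alpha,
\]
and hence \eqref{eq:criterion}. The same holds if $Q$ is the exact
$(1-\alpha)$-quantile of $L(x^*)$ given $\D$. Both statements remain true
with each $x^*_\tau$ replaced by the smaller variable
$Y_{\sigma_\tau}-\sigma_\tau$ of Theorem~\ref{thm:regular}.
\end{theorem}

\begin{proof}
Condition on $\G_{I+1}$. By Lemma~\ref{lem:tables}, this fixes $\Phi$ and
every $b_\tau$, $c_\tau$ and $y_\tau$. If some $b_\tau=0$, then
$A_\tau=0$ and $Q=\infty$. Assume therefore that all $b_\tau\ge1$.

Let $\Pr^*$ refer to the simulation, with the data fixed. Put
$p=\Pr^*\{L(x^*)\ge L(x)\}$, and put $p=1$ if some $A_\tau=0$. Let $Y$ be
the vector of independent variables $Y_{\sigma_\tau}$. By
\eqref{eq:floor} we may couple $x^*$ and $Y$ so that $\sigma+x^*\ge Y$.
The term $\ell(\D)$ cancels, and $\Phi$ is nondecreasing. Hence
\begin{equation}\label{eq:p}
p\ge\Pr\nolimits^*\{\Phi(Y)\ge\Phi(y)\},
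\end{equation}
with equality for the continuous version of the algorithm.

If $\Phi(y)=0$, then $p=1$. Otherwise, discard the monomials of $\Phi$
that vanish at $y$. Apply the weighted inequality of arithmetic and
geometric means to the others, with weights proportional to their values
at $y$. This gives
\[
\frac{\Phi(Y)}{\Phi(y)}\ge\prod_{\tau:\,w_\tau>0}
\Bigl(\frac{Y_{\sigma_\tau}}{y_\tau}\Bigr)^{w_\tau},\qquad
w_\tau=\frac{y_\tau\,\partial_\tau\Phi(y)}{\Phi(y)}\ge0.
\]
The exponents $w_\tau$ are unknown to the insurer, but they are fixed by
the conditioning. If they all vanish, then again $p=1$.

For $w_\tau>0$, the family $X_{\tau,a}=w_\tau\log Y_a$ is regular by
Theorem~\ref{thm:regular}, since positive scaling preserves regularity.
Put $t_\tau=w_\tau\log y_\tau$. By \eqref{eq:hyper} and \eqref{eq:S}, the
$\sigma_\tau$ are independent with
$\Pr(\sigma_\tau\le a)=\Pr(X_{\tau,a}>t_\tau)$. Inequality \eqref{eq:p}
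now gives $p\ge K(\sigma)$, with $K$ as in Theorem~\ref{thm:combine}.
Therefore
\begin{equation}\label{eq:superuniform}
\Pr(p\le u\mid\G_{I+1})\le u\qquad(0<u<1).
\end{equation}

If $L(x)$ exceeds the exact quantile, then $p\le\alpha$, which proves that
case. With $n_*$ draws, a breach requires that at most $r-1$ of them reach
$L(x)$. The number that do so is $\mathrm{Binomial}(n_*,p)$. By
\eqref{eq:superuniform} it is stochastically at least
$\mathrm{Binomial}(n_*,U)$ with $U$ uniform on $(0,1)$, and the latter is
uniform on $\{0,\dots,n_*\}$. The breach probability is thus at most
$r/(n_*+1)\le\alpha$.
\end{proof}

With one table, the continuous version with the exact quantile inverts
Fisher's one-sided exact test. With several lines of business, the theorem
allows independent simulation of the lines even though their ultimate
counts may be arbitrarily dependent.

The conditioning also controls repeated use of the rule, although
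successive valuations share most of their data.

\begin{corollary}[Successive years]\label{cor:years}
Apply Algorithm~\ref{alg:capital}, with fresh draws, at the valuation
dates $I,\dots,I+h-1$. Let Assumption~\ref{ass:exch} hold for all the
accident years involved. Then the number of breaches is stochastically at
most $\mathrm{Binomial}(h,\alpha)$.
\end{corollary}

\begin{proof}
Whether the capital set at date $t$ is breached depends only on the tables
\eqref{eq:table} for that date and on its own draws. The totals $A_k$ and
$B_k$ are determined recursively, starting from $B_m$, by the row and
column totals of the claims known at $t$. The tables are therefore
$\G_t$-measurable.

It follows that all breaches after date $t$ are determined by $\G_{t+1}$
and the later draws. Given these, a breach at $t$ has probability at most
$\alpha$, by Theorem~\ref{thm:main}. Reading the dates in reverse order,
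we can couple the breach indicators below independent
$\mathrm{Bernoulli}(\alpha)$ variables.
\end{proof}

\subsection{Asymptotic cost of the guarantee}

We now show that the guarantee costs nothing to first order. Take
$L=\hat U'-\hat U$, for counts or paid amounts, and let $Q$ be the exact
quantile. Fix the shape of the triangles, and consider a sequence of
margins with $\nu\to\infty$ and
\[
B_{k,s}/\nu\to\beta_{k,s}>0,\qquad
V_{k,s}/\nu\to v_{k,s}>\max(\beta_{k-1,s},\beta_{k,s}).
\]
Probabilities are conditional on these margins. Such sequences arise
almost surely in the Poisson model when positive levels are multiplied by
$\nu$ and the pattern is positive.

Put $\hat x_\tau=M_\tau d_\tau/A_\tau$ and
\[
\hat s^2=\sum_{\tau=(k,s)}\{\partial_\tau L(\hat x)\}^2\,
\frac{M_\tau d_\tau B_{k-1,s}B_{k,s}}{A_\tau^3}.
\]
Write $\mathcal N$ for the standard normal distribution function, and
$z=\mathcal N^{-1}(1-\alpha)$.

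\begin{theorem}[Exactness and optimality]\label{thm:asymptotic}
Along such a sequence, $\hat s^2/\nu$ converges in probability to a
constant $\varsigma^2>0$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Q=L(\hat x)+z\hat s+o_P(\sqrt\nu)$ and $\Pr(L>Q)\to\alpha$.
\item Let $Q^\circ$ be any rule computed from the totals $A_\tau$ and
$B_{k,s}$ whose breach probability is at most $\alpha$ given any margins.
For every $\delta>0$,
\[
\limsup\Pr(Q^\circ<L+\delta\varsigma\sqrt\nu)
\le\mathcal N(\delta-z)
=\lim\Pr(Q<L+\delta\varsigma\sqrt\nu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a table and drop the class index. We have
$x_k-\hat x_k=V_k-B_{k-1}B_k/A_k$. The hypergeometric central limit
theorem and the delta method give
\[
\frac{x_k-\hat x_k}{\sqrt\nu}\Rightarrow N(0,s_\tau^2),\qquad
s_\tau^2=\frac{v_k(v_k-\beta_{k-1})(v_k-\beta_k)}{\beta_{k-1}\beta_k}.
\]
Given the data, the Gamma and Poisson central limit theorems show that
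$x^*_k-\hat x_k$ is asymptotically centred normal, with variance
\[
\hat x_k+\hat x_k^2\Bigl(\frac1{M_k}+\frac1{d_k}+\frac1{A_k}\Bigr)
=\frac{M_kd_kB_{k-1}B_k}{A_k^3}=\nu s_\tau^2\{1+o_P(1)\}.
\]
The tables are independent under both laws. By \eqref{eq:ultimates},
$\hat U'/\nu$ is a smooth function of $(B/\nu,V/\nu)$, and its gradient in
$V/\nu$ has a limit $g$ with positive entries. So
$\{L(x)-L(\hat x)\}/\sqrt\nu$ and $\{L(x^*)-L(\hat x)\}/\sqrt\nu$ have the
same limit $N(0,\varsigma^2)$, where $\varsigma^2=\sum g_\tau^2s_\tau^2$.
This proves (i) and the equality in (ii).

For the inequality, take $\delta'>\delta$. Keep the $B$'s fixed, and
choose integers
\[
V^\circ_\tau=V_\tau+\delta'\sqrt\nu\,g_\tau s_\tau^2/\varsigma+O(1).
\]
These are possible margins, by the construction in the proof of
Lemma~\ref{lem:tables}. They raise $\hat U'$ by
$\delta'\varsigma\sqrt\nu+o(\sqrt\nu)$. For large $\nu$, the event
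$\{Q^\circ+\hat U<\hat U'(V)+\delta\varsigma\sqrt\nu\}$ is therefore a
breach under $V^\circ$, and it has probability at most $\alpha$ there.

By the hypergeometric local limit theorem, the problem of testing
$V^\circ$ against $V$ from $(A_\tau)$ converges to that of testing two
normal laws with a common covariance and Mahalanobis distance $\delta'$.
The Neyman--Pearson lemma bounds the limiting probability of the event
under $V$ by $\mathcal N(\delta'-z)$. Let $\delta'\downarrow\delta$.
\end{proof}

For one class of counts, $L(\hat x)=0$ and
\begin{equation}\label{eq:MW}
\hat s^2=\hat U^2\sum_{k=1}^m\frac{M_k}{B_k}
\Bigl(\frac1{A_k}-\frac1{B_{k-1}}\Bigr).
\end{equation}
This is the first-order Merz--W\"uthrich error of the total, with Mack's
variance parameters set to their Poisson values $\hat f_k(\hat f_k-1)$.

\section{Numerical illustration}\label{sec:illustration}

The mean effect of the correction has a closed form. Take one class with
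all $A_k\ge2$. Then $\E^*x^*_k=1+(M_k+1)(d_k+1)/(A_k-1)$, so the simulated
$V_k$ has mean $B_{k-1}B_k/(A_k-1)$. By independence and
\eqref{eq:ultimates},
\begin{equation}\label{eq:shift}
\E^*L(x^*)=\hat U\Bigl(\prod_{k=1}^m\frac{A_k}{A_k-1}-1\Bigr).
\end{equation}
On average, the algorithm acts as a Chain-Ladder with one claim removed
from each denominator.

Table~\ref{tab:cost} evaluates \eqref{eq:MW} and \eqref{eq:shift} at the
expected counts of the design of \citet{VOV2026}. That design has ten
accident years of equal volume and $\pi_j\propto0.6^j$ for $j=0,\dots,9$.
The shift stays bounded, while the capital grows with the square root of
the volume.

\begin{table}[ht]\centering
\caption{Normal-approximation capital at $\alpha=0.005$ and mean shift of
Algorithm~\ref{alg:capital}, in claims. The entries are rounded values of
the formulas, not simulation results.}\label{tab:cost}
\begin{tabular}{@{}rrr@{}}
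\toprule
Claims per accident year & $z\hat s$ & $\E^*L(x^*)$\\
\midrule
$2{,}000$ & $180$ & $32$\\
$20{,}000$ & $570$ & $32$\\
$200{,}000$ & $1{,}800$ & $32$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Under exchangeable delays, uncertainty about the levels and the pattern
does not prevent a one-year solvency statement from holding at its nominal
level. Integrating over the parameters is not enough, but a bounded
correction in each development year is. The frailty dispersion never has
to be estimated, because conditioning on next year's margins removes it.

\subsection{Beyond claim counts}

For paid amounts, the theorem needs the payments split by size, with the
possible sizes known. Some knowledge of the largest size is unavoidable.

\begin{proposition}[Unknown payment sizes]\label{prop:sizes}
Let $L$ be next year's payments, and let $Q$ be a rule that is almost
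surely finite on a given portfolio. Add an independent Poisson class of
payments of a size $z_0$ that is not supplied to the rule. Suppose that
this class has expected count $1-f$ in today's triangle and $f\in(0,1)$ on
the next diagonal. Then $\sup_{z_0}\Pr(L>Q)\ge f/e$.
\end{proposition}

\begin{proof}
With probability $e^{-(1-f)}(1-e^{-f})\ge f/e$, no added payment is
observed today and at least one falls next year. On that event $Q$ is
finite and does not depend on $z_0$, while $L\ge z_0$. Let
$z_0\to\infty$.
\end{proof}

In the design of Section~\ref{sec:illustration}, the next diagonal carries
about $6.5\%$ of the claims known next year. An added class with the same
levels and pattern then gives a breach probability well above $0.5\%$.

\subsection{Limitations}

The guarantee is one-sided. It is conditional on next year's margins,
which is stronger than \eqref{eq:criterion}, but it is not coverage
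conditional on today's triangle.

Exchangeability excludes calendar-year effects, changes in settlement
speed and shocks specific to a cell. \citet{VO2026} reports systematic
displacement of realised paid reserves on Schedule~P data, and
Theorem~\ref{thm:main} offers no protection against such a failure of the
model. Corollary~\ref{cor:years} does provide a valid backtest for it in
the adverse direction.

Each class adds its own correction. The capital is infinite when a class
has no claim in one of the denominators $A_\tau$, so a fine division by
size is costly. Continuous payment sizes, the Dirichlet--Gamma hierarchy
for amounts, and development results over several years are not covered.

\appendix
\section{Proofs and derivations}

\subsection{The sign of the numerator at the poles}

\begin{lemma}\label{lem:sign}
For $0\le a<b\le c$ and every integer $p$ with $c-b+1\le p\le c$, the
polynomial in \eqref{eq:S} satisfies $(-1)^aP_a(-p)>0$.
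\end{lemma}

\begin{proof}
Write $p=c-b+1+e$ with $e\ge0$. Since $(-p)_l=(-1)^l(p+l-1)!/(p-1)!$ and
$(c)_{b-l}=c!/(c-b+l)!$, the value $P_a(-p)$ is a positive multiple of
\[
T(b,a,\varphi)=\sum_{l=0}^a(-1)^l\binom bl\varphi(l),\qquad
\varphi(l)=\binom{c-b+l+e}{e}.
\]
Put $\partial\varphi(l)=\varphi(l+1)-\varphi(l)$. For $l\ge0$ the function
$\varphi$ is positive, and all its differences $\partial^r\varphi$ are
nonnegative. Sum by parts, using
$\sum_{l\le a}(-1)^l\binom bl=(-1)^a\binom{b-1}a$. This gives
\[
(-1)^aT(b,a,\varphi)=\binom{b-1}a\varphi(a)
+(-1)^{a-1}T(b-1,a-1,\partial\varphi),
\]
where the last term is absent if $a=0$. Iterating,
\[
(-1)^aT(b,a,\varphi)
=\sum_{r=0}^a\binom{b-1-r}{a-r}\partial^r\varphi(a-r)>0.\qedhere
\]
\end{proof}

\subsection{Log-concavity and the likelihood ratio order}

The following facts are classical; see \citet{Karlin1968}.

\begin{lemma}\label{lem:lr}
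Let $h$ be a log-concave probability density, and let $f$ and $g$ be
bounded nonnegative functions.
\begin{enumerate}[label=(\roman*)]
\item The convolution of $h$ with a log-concave density is log-concave.
\item If $f\lr g$, then $f*h\lr g*h$.
\item If $f\lr g$ and both are integrable, then
$\int_{-\infty}^tg\cdot\int_{\mathbb R}f
\le\int_{-\infty}^tf\cdot\int_{\mathbb R}g$ for every $t$. The relation
$f\lr g$ is preserved when both are multiplied by the same nonnegative
function.
\item The ratio $\int_{-\infty}^uh\,/\,h(u)$ is nondecreasing on
$\{h>0\}$.
\end{enumerate}
\end{lemma}

\end{document}
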